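# Quantised booms and crashes of adaptive agents with asymmetric information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the asset market of Berg et al., with the linearised on-line learning rule studied by De Martino and Galla, can crash repeatedly while remaining efficient. We prove that it can. We consider price takers with learning rate $2^K<\Gamma<2^{K+1}$, for any integer $K\ge1$. They start from a common propensity in an explicit interval, which contains the unbiased start when $2<\Gamma<4$. We let the number $N$ of agents diverge and then take the number $\alpha$ of states per agent to be small. In this limit, after a transient, the price equals the return except at Poisson times. At these times it doubles, and in the next round it falls to zero. Crashes occur at rate $K$ per $\alpha N$ rounds, so their frequency is a staircase function of $\Gamma$. The pattern persists for at least $\exp(c/\sqrt\alpha)$ crashes. Over this period the time-averaged prices are efficient, the volatility is asymptotic to $2K/\alpha$, and the two-time correlation function remains random.

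## 1. Introduction

In agent-based models of markets, efficiency is usually a property of time averages. A market is called efficient if the mean price in each state of the world equals the return in that state. The model of Berg, Marsili, Rustichini and Zecchina [1], in which every trader sees one private bit about the state, has such a phase when traders are sufficiently numerous. De Martino and Galla [2] analysed a batch version of its dynamics with generating functionals. In their solution the persistent order parameters do not depend on the learning rate, and the average investment equals the mean return at all times.

The last property is not imposed on the agents. It results from a feedback which, in the on-line game, acts within a few rounds. Learning about individual states takes $O(N)$ rounds. The aim of this paper is to study what happens when the fast feedback is stable but the correction made in an individual state overshoots. Can the market then stay efficient on average and yet keep crashing? If so, how large and how frequent are the crashes?

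Several related effects are known. Simulations in [1] show a volatility that grows roughly linearly with the learning rate in the inefficient phase. The Minority Game has a critical learning rate [3], and crashes are observed in a version in which agents may abstain [4]. An extension of the present market becomes very susceptible to perturbations near efficiency [5]. Patzelt and Pawelzik [6] found large price jumps in an efficient market with endogenous or unevenly sampled information, but not with the uniform exogenous information used here.

In optimisation, the learning rule is a randomised Kaczmarz method with a positivity constraint [7, 8], and the standard convergence argument requires $\Gamma<2$. Spikes of stochastic gradient descent at large steps have been analysed rigorously for a shallow network, where they reduce the curvature that causes them [9]. In linear regression, a step can be stable on fresh examples and unstable on repeated ones [10]. The same distinction is at work below.

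We find a regime in which each spike recreates the conditions for the next one. The market carries exactly $\lfloor\log_2\Gamma\rfloor$ localised excitations, each attached to one state of the world. When that state occurs, the price doubles and collapses, and the excitation moves to another state. For price takers at small $\alpha$, we prove that this regime is reached from an explicit interval of uniform initial conditions and lasts for a very long time. To our knowledge it has not been described before.

## 2. Model definitions

There are $N$ agents and $\Omega=\alpha N$ states. We measure money in units of the mean return $\overline R$, so the returns are $R^\omega=1+\widetilde R^\omega/\sqrt N$. The $\widetilde R^\omega$ are centred Gaussian variables of variance $\lambda^2$, and the signals $k_i^\omega$ are fair signs. The states $\omega(t)$, $t=0,1,\dots$, are uniform on $\{1,\dots,\Omega\}$. All these variables are independent.

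Agent $i$ has a propensity $u_{i\sigma}$ for each signal $\sigma=\pm1$, and invests $z_{i\sigma}=(u_{i\sigma})_+=\max(u_{i\sigma},0)$ on receiving it. We regard $u$ and $z$ as functions on the $2N$ pairs $(i,\sigma)$, and write $\langle\cdot\rangle$ for the average over these pairs. Set
$$\chi_\omega(i,\sigma)=\sigma k_i^\omega,\qquad g=\Gamma/2 .$$
The on-line rule of [2] for price takers ($\eta=0$) then reads
$$p(t)=\langle(1+\chi_{\omega(t)})\,u(t)_+\rangle,\qquad e(t)=R^{\omega(t)}-p(t),\qquad u(t+1)=u(t)+g\,e(t)(1+\chi_{\omega(t)}).\tag{1}$$
We start from $u_{i\sigma}(0)=u_0$ for all $i$ and $\sigma$. The unbiased start is $u_0=0$. If $r_\omega(t)$ is the sum of $e$ over the rounds before $t$ in which $\omega$ occurred, then
$$u(t)=u_0+g\sum_\omega r_\omega(t)(1+\chi_\omega).\tag{2}$$

We measure the inefficiency and the volatility of [2] over a window $W$ of rounds, normalising by the expected number of occurrences of each state:
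$$H_W=\sum_\omega\Big[\frac{\Omega}{|W|}\sum_{t\in W:\,\omega(t)=\omega}e(t)\Big]^2,\qquad \delta p_W^2=\frac N{|W|}\sum_{t\in W}e(t)^2-\frac{H_W}{\alpha}.$$
The correlation function of a single run is $Q(t,t')=N^{-1}\sum_iy_i(t)y_i(t')$, where $y_i=(z_{i+}-z_{i-})/2$.

Let us recall why slow learners cannot keep crashing. Suppose that some $z^*\ge0$ prices every state correctly, as it does in the efficient phase. The Bregman distance $V=\langle\frac12u_+^2-z^*u+\frac12z^{*2}\rangle$ is non-negative, and (1) gives
$$V(t+1)-V(t)\le-g(1-g)\,e(t)^2 .$$
Hence $\sum_te(t)^2<\infty$ for $\Gamma<2$. This is the standard argument for such iterations [7].

## 3. Dynamics at large learning rates

### 3.1 The boom–crash cycle

Let $2^K<\Gamma<2^{K+1}$ with $K\ge1$ an integer, and put
$$\phi=2^{-K},\qquad\gamma=g\phi\in(\tfrac12,1),\qquad\mu=\Gamma-2^K\in(0,2^K).$$
To a set $B$ of at most $K$ *marked* states we associate the profile
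$$U_B=2^K-K\Gamma+g\sum_{b\in B}(1+\chi_b),\qquad Z_B=(U_B)_+ .$$
If $|B|<K$, then $U_B\le-\mu$ everywhere and $Z_B=0$. If $|B|=K$, then $U_B=2^K$ on the set $A=\{\chi_b=1\text{ for all }b\in B\}$, and $U_B\le-\mu$ elsewhere. In this case
$$Z_B=2^K1_A=\prod_{b\in B}(1+\chi_b).$$

We define marked sets $B(t)$ and ideal prices $\pi(t)$ from the sequence of states alone, starting with $B(0)=\emptyset$. There are three kinds of round.

- **Crash:** $|B(t)|<K$. Then $\pi(t)=0$, and $\omega(t)$ is added to $B$.
- **Boom:** $|B(t)|=K$ and $\omega(t)\in B(t)$. Then $\pi(t)=2$, and $\omega(t)$ is removed from $B$.
- **Quiet round:** $|B(t)|=K$ and $\omega(t)\notin B(t)$. Then $\pi(t)=1$, and $B$ is unchanged.

Every boom is followed by a crash. The wait for the next boom is geometric with parameter $K/\Omega$. On the scale $t/\Omega$, the booms therefore converge to a Poisson process of rate $K$.

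If the $\chi_\omega$ were exactly independent and all returns were equal to one, $u(t)=U_{B(t)}$ would solve (1) with $p=\pi$. In an unmarked state, half of the investors receive the signal under which they buy. In a marked state they all receive it, and their loss drives them out of the market. The asset is then free for one round, which recruits a new group of investors.

This also indicates why $K$ is selected. A single loss expels the investors only if $\Gamma\ge2^K$, and we shall see that quiet rounds damp perturbations only if $\Gamma<2^{K+1}$. Our result is that the disordered market finds this solution and follows it.

**Theorem.** *Fix $\lambda>0$, an integer $K\ge1$, a learning rate $2^K<\Gamma<2^{K+1}$, and an initial propensity with*
$$2^{K+1}-(K+1)\Gamma\le u_0\le-(K-1)\Gamma.\tag{3}$$
*There are $c_*,C_*>0$, depending only on $\Gamma$ and $\lambda$, with the following property. Let*
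$$T_0=\log^2(1/\alpha),\qquad T_1=\exp(c_*/\sqrt\alpha),\qquad W=\{t:\ T_0\Omega\le t<T_1\Omega\}.$$
*The probability $P_{\alpha,N}$ that the dynamics (1) satisfies all of (i)–(iv) obeys $\lim_{\alpha\to0}\liminf_{N\to\infty}P_{\alpha,N}=1$.*

*(i) For every $t\in W$, $\ |p(t)-\pi(t)|\le C_*\alpha^{1/4}$ and $\langle(z(t)-Z_{B(t)})^2\rangle\le C_*\alpha^{1/2}$.*

*(ii) $H_W\le C_*T_1^{-2}$.*

*(iii) $|\alpha\,\delta p_W^2-2K|\le C_*\alpha^{1/4}$.*

*(iv) For all rounds $t,t'\in W$ other than crashes, $|Q(t,t')-\lfloor2^{J-1}\rfloor|\le C_*\alpha^{1/4}$, where $J=|B(t)\cap B(t')|$.*

For $2<\Gamma<4$, the interval (3) is $[4-2\Gamma,0]$ and contains the unbiased start.

In the proof, $c$ and $C$ denote positive constants that depend only on $\Gamma$ and $\lambda$, as do the constants in $O(\cdot)$. We take $\alpha$ small, and then $N$ large given all other parameters. In particular $1/\Omega\le\alpha$.

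### 3.2 Average over the disorder

By (2), we may treat $u$ as an affine form $f=f_0+\sum_\omega f_\omega\chi_\omega$ with specified coefficients. Let $\langle\cdot\rangle_\star$ be the average in which the $\chi_\omega$ are independent fair signs, and let $\|\cdot\|$ be the associated $L^2$ norm. For an affine form, $\|f\|$ is the Euclidean norm of the coefficients, and $\langle f^4\rangle_\star\le3\|f\|^4$.

**Lemma 1.** *Fix $\alpha\le1$ and an integer $n$. With probability tending to one as $N\to\infty$,*
$$|\langle\psi f_+\rangle-\langle\psi f_+\rangle_\star|\le C\sqrt\alpha\,\|\psi\|\,\|f\|\quad\text{for all affine forms }\psi,f,\tag{4}$$
$$\sum_\omega(R^\omega-1)^2\le2\lambda^2\alpha,\qquad\max_{1\le|S|\le n}\Big|\Big\langle\prod_{\omega\in S}\chi_\omega\Big\rangle\Big|\le N^{-1/3}.\tag{5}$$

*Proof.* The first bound in (5) is the law of large numbers. The second follows from Hoeffding's inequality and a union bound.

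For fixed $\psi,f,f'$, the quantity $\langle\psi(f_+-f'_+)\rangle$ is an average of $N$ independent variables, one per agent, and its mean is the corresponding $\star$-average. Affine forms are sub-Gaussian and $|f_+-f'_+|\le|f-f'|$. These variables therefore have sub-exponential norm at most $M=C\|\psi\|\|f-f'\|$. By Bernstein's inequality [11], the deviation from the mean exceeds $CM(\sqrt{x/N}+x/N)$ with probability at most $2e^{-x}$.

For $j\ge1$, let $\mathcal N_j$ be a $2^{-j}$-net of the unit sphere with at most $(3\cdot2^j)^{\Omega+1}$ points, and let $\mathcal N_0=\{0\}$. Take $x=Cj\Omega$. Except with probability $2e^{-j\Omega}$, the deviation is at most $Cj\sqrt\alpha\|f-f'\|$ for all $\psi\in\mathcal N_1$, $f\in\mathcal N_j$ and $f'\in\mathcal N_{j-1}$.

Summing along the successive approximations of a unit vector $f$ gives (4) for $\psi\in\mathcal N_1$, since $\sum_jj2^{-j}<\infty$. Linearity in $\psi$ and homogeneity in $f$ give the general case. ∎

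From now on we fix a realisation of the disorder satisfying Lemma 1. Since $f=f_+-(-f)_+$, it also satisfies $\langle f^2\rangle\le2\|f\|^2$ for all affine forms.

### 3.3 The effective process

When $|B|=K$, we write
$$w=u-U_B=s+\sum_\omega v_\omega\chi_\omega,\qquad a_\omega=\phi v_\omega,\qquad m=\langle u_+\rangle-1 .$$
Thus $m$ is the excess of the average investment over the mean return. Let $s_0=u_0-2^K+K\Gamma$. Condition (3) says that $|s_0|\le\mu$, and (2) gives
$$\sum_\omega v_\omega=s-s_0.\tag{6}$$
Departures from linearity are measured by
$$\varepsilon=\sqrt\alpha+\|(|w|-\mu)_+\|,\qquad\kappa=\sqrt\alpha+\langle1\{|w|\ge\mu\}\rangle .$$
A *move* is either one quiet round or a *pair*, by which we mean a boom together with the following crash. Primes denote values after a move.

**Lemma 2.** *Suppose that $\|w\|\le\mu+1$. Then*
$$m=\phi s+\sum_{b\in B}a_b+h,\qquad|h|\le C\varepsilon.\tag{7}$$
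*In a quiet round with state $\omega$,*
$$e=-m-a_\omega+\xi_\omega,\qquad a'_\omega=a_\omega+\gamma e,\qquad m'=m+\gamma e+\Delta,\tag{8}$$
*where*
$$\sum_{\omega\notin B}\xi_\omega^2\le C\varepsilon^2,\qquad|\Delta|\le C\min\{\varepsilon+\varepsilon',\ (\kappa+\kappa')|e|\}.\tag{9}$$
*In a pair with states $b\in B$ and $\hat b\notin B$, only the coefficients $s,v_b,v_{\hat b}$ of $u-U_{B(t)}$ change. In each of the two rounds they change by $O(|m|+\varepsilon)$. Moreover,*
$$m'=a_{\hat b}-a_b+O(|m|+\varepsilon).\tag{10}$$

*Proof.* All forms occurring during the move have bounded norm, so the errors in (4) are $O(\sqrt\alpha)$. Since $|U_B|\ge\mu$,
$$u_+=1_A(2^K+w)+\nu,\qquad0\le\nu\le(|w|-\mu)_+ .$$
Taking the $\star$-average and using (4) gives (7), both before and after the move.

For $\omega\notin B$ we have $\langle\chi_\omega u_+\rangle_\star=a_\omega+\langle\chi_\omega\nu\rangle_\star$. Thus (8) holds with $\Delta=h'-h$ and
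$$\xi_\omega=(R^\omega-1)-\langle\chi_\omega\nu\rangle_\star-\big(\langle\chi_\omega u_+\rangle-\langle\chi_\omega u_+\rangle_\star\big).$$
The Euclidean norms of the three terms are bounded by (5), Bessel's inequality and (4), respectively.

The first bound on $\Delta$ follows from (7). For the second, write
$$\Delta=ge\big(\langle(1+\chi_\omega)1_A\rangle-\phi\big)+\langle\nu'-\nu\rangle .$$
Since $1_A=\phi(U_B)_+$, the first term is $O(\sqrt\alpha|e|)$ by (4). The function $\nu'-\nu$ is bounded by $2g|e|$, and it vanishes where both $|w|$ and $|w'|$ are below $\mu$. This proves (9).

For a pair, put $\zeta=|m|+\varepsilon$. Because $(1-\chi_b)1_A=0$, the price at the boom is
$$2\langle u_+\rangle-\langle(1-\chi_b)u_+\rangle=2+O(\zeta).$$
The propensities become $U_{B\setminus\{b\}}+w+O(\zeta)(1+\chi_b)$. As $U_{B\setminus\{b\}}\le-\mu$, their positive part has norm $O(\zeta)$. The next price is therefore $O(\zeta)$, and
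$$w'=w+O(\zeta)(1+\chi_b)+O(\zeta)(1+\chi_{\hat b}).$$
In particular $\varepsilon'=O(\zeta)$. Comparing (7) before and after the pair gives (10). ∎

### 3.4 A Lyapunov function

We compare $w$ with a reference form $w^\circ=s^\circ+\sum_\omega v^\circ_\omega\chi_\omega$ that follows the linear part of (8). Put $m^\circ=\phi s^\circ$ and $a^\circ_\omega=\phi v^\circ_\omega$. In a quiet round, $w^\circ$ increases by $ge^\circ(1+\chi_\omega)$, where $e^\circ=-m^\circ-a^\circ_\omega$. In a pair it is unchanged, and we set $e^\circ=0$.

We start $w^\circ$ from the constant $s_0$ in section 4.1, and from $0$ afterwards. Then $m^\circ$ keeps its sign, all $a_\omega^\circ$ have the opposite sign, and a quiet round acts as
$$|m^\circ|'=(1-\gamma)|m^\circ|+\gamma|a^\circ_\omega|,\qquad|a_\omega^\circ|'=\gamma|m^\circ|+(1-\gamma)|a^\circ_\omega|.\tag{11}$$
So $|s^\circ|+\sum_\omega|v^\circ_\omega|$ is conserved, and $|w^\circ|\le\mu$ for every assignment of signs. With $d=\|w-w^\circ\|$, this gives $\varepsilon\le\sqrt\alpha+d$.

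Let a tilde denote the difference from the reference value, and define
$$L=\tilde m^2+\sum_{\omega\notin B}\tilde a_\omega^2+5\sum_{b\in B}\tilde a_b^2 .$$
The *dissipation* of a move is $D=\tilde e^2$ in a quiet round, and $D=\tilde a_b^2$ in a pair beginning with $b$. In a pair we set $\Delta=0$.

A pair is *irregular* if $\hat b\in B$ or $|m^\circ|+|a^\circ_{\hat b}|>\sqrt\alpha$. At an irregular pair we abandon the trajectory and set $L'=0$. The probability of this will be bounded separately. Until it happens, $|a_b^\circ|\le\sqrt\alpha$ for all marked $b$.

We write $\mathsf E$ for the expectation over the next move given the past, and $\mathbb E$ for the expectation over the whole sequence of states.

**Lemma 3.** *Suppose that $d\le1$. Then*
$$cd^2-C\varepsilon^2\le L\le C(d^2+\alpha),\qquad d'\le C(d+\sqrt\alpha),\tag{12}$$
*where the bound on $d'$ excludes irregular pairs. In a quiet round and in a pair, respectively,*
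$$L'-L\le-cD+C(\xi_\omega^2+\Delta^2)+2|\tilde m\Delta|,\tag{13}$$
$$L'-L\le-D+C(\tilde m^2+\varepsilon^2+\tilde a_{\hat b}^2).\tag{14}$$
*Furthermore,*
$$\mathsf ED\ge c(\tilde m^2+L/\Omega)-C\varepsilon^2/\Omega,\tag{15}$$
$$\mathsf E(L'-L)\le-c(\mathsf ED+\tilde m^2+L/\Omega)+C\varepsilon^2/\Omega+C\,\mathsf E\Delta^2.\tag{16}$$

*Proof.* Equation (7) gives $\tilde m=\phi\tilde s+\sum_{b\in B}\tilde a_b+O(\varepsilon)$, which implies the bounds on $L$. The differences satisfy (8) with the same $\xi_\omega$ and $\Delta$. The bound on $d'$ then follows from Lemma 2.

In a quiet round $\tilde m+\tilde a_\omega=\xi_\omega-\tilde e$, so
$$L'-L=-2\gamma(1-\gamma)\tilde e^2+2\gamma\tilde e(\xi_\omega+\Delta)+2\tilde m\Delta+\Delta^2.\tag{17}$$
As $\gamma<1$, this gives (13).

In a regular pair, Lemma 2 shows that each of $\tilde m'^2$ and $\tilde a_b'^2$ is at most $2\tilde a_b^2+C(\tilde m^2+\varepsilon^2+\tilde a_{\hat b}^2)$. The term $5\tilde a_{\hat b}'^2$ is at most $C(\tilde m^2+\varepsilon^2+\tilde a_{\hat b}^2)$. The term $5\tilde a_b^2$ leaves $L$, and (14) follows. In an irregular pair (14) is immediate.

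For (15), use $\tilde e^2\ge\frac12(\tilde m+\tilde a_\omega)^2-\xi_\omega^2$ and average over $\omega\notin B$. By (6), $|\sum_{\omega\notin B}\tilde a_\omega|\le C$. The cross term is therefore at most $C|\tilde m|/\Omega\le\tilde m^2/8+C\alpha/\Omega$ in modulus. The pairs supply the marked coordinates of $L$.

Finally, average (13) and (14), and use (15). The term $2|\tilde m\Delta|$ is bounded by a small multiple of $\tilde m^2$ plus $C\Delta^2$. The positive terms of (14) contribute at most $C\Omega^{-1}(\tilde m^2+\varepsilon^2+L/\Omega)$. For large $\Omega$ this gives (16). ∎

## 4. Long-lived states

### 4.1 The transient

We first show that the market comes close to the cycle. At the ends of the interval (3), and in particular at the unbiased start, the reference process touches the boundary of the linear region. The main task is to show that very few agents lie near that boundary.

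**Lemma 4.** *For every $\delta\in(0,1)$ there is an integer $T$ with the following property. For small $\alpha$ and large $N$, with probability at least $1-\delta$, the first $K$ rounds mark $K$ states, the next $T\Omega$ moves contain no irregular pair, and $\|w\|\le\delta$ after them.*

*Proof.* **The first rounds.** With probability tending to one, the first $K$ states are distinct. While $|B|<K$ we have $U_B+s_0\le0$, so $\|u_+\|\le\|u-U_B-s_0\|$. By (4) and induction, each of the first $K$ prices is $O(\sqrt\alpha)$, and $\|w-s_0\|\le C\sqrt\alpha$ after these rounds. We start the reference there, from $w^\circ=s_0$.

**The reference process.** Define $\beta\in(0,1)$ by
$$\big[2^{-5/4}(1-\gamma)^2\big]^{-\beta}=2^{1/4}.$$
Put $M=2/(1-(1-\gamma)^\beta)$ and $S=M|m^\circ|^\beta+\sum_\omega|a^\circ_\omega|^\beta$. By (11) and the subadditivity of $x^\beta$, a quiet round gives
$$S'-S\le-|m^\circ|^\beta+M|a^\circ_\omega|^\beta .$$
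Thus $\mathbb ES\le Ce^{MT}$ during the first $T\Omega$ moves. Summing over these moves, we obtain
$$\mathbb E\sum\big(|m^\circ|^\beta+|e^\circ|^\beta\big)\le C_T,\tag{18}$$
where $C_T$ depends only on $T$ and $\Gamma$.

A given move is irregular with conditional probability at most
$$\frac K\Omega\Big[\frac K\Omega+\frac{|m^\circ|+C/\Omega}{\sqrt\alpha}\Big].$$
Since $|m^\circ|\le1$, (18) shows that the total probability of an irregular pair vanishes as $N\to\infty$.

A quiet round decreases $L^\circ=\phi^2\|w^\circ\|^2$ by $2\gamma(1-\gamma)e^{\circ2}$. Averaging as in (15) gives $\mathsf E(L^{\circ\prime}-L^\circ)\le(-cL^\circ+C\alpha)/\Omega$. Hence $\mathbb EL^\circ\le C(e^{-cT}+\alpha)$ after $T\Omega$ moves, with abandoned trajectories counted as zero. Fix $T$ so large that, for small $\alpha$, the event $\|w^\circ\|>\delta/2$ at that time has probability at most $\delta/4$.

**Distance from the boundary.** Let $n$ be a large integer, and put
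$$\rho=2^{-n}(1-\gamma)^{2n},\qquad\rho_1=2^{-n/4}\rho .$$
Take $\alpha$ small given $n$. With probability tending to one, the first $n$ moves are quiet and have distinct states $\omega_1,\dots,\omega_n$. After them, $d\le C^{n+1}\sqrt\alpha\le\rho$ by (12).

We stop as soon as $d>\rho$, or some $\omega_j$ has been revisited $n$ times in quiet rounds, or $T\Omega$ moves have been made. The second event has probability at most $nT^n/n!$. Up to and including the stopping time, (12) and (11) give
$$d\le C\rho,\qquad|v^\circ_{\omega_j}|\ge\gamma(1-\gamma)^{2n}|s_0|\quad(1\le j\le n).$$

The coefficients $v^\circ_{\omega_j}$ have a common sign. Unless $\chi_{\omega_1}=\dots=\chi_{\omega_n}$, two of the terms $v^\circ_{\omega_j}\chi_{\omega_j}$ have opposite signs, and so
$$|w^\circ|\le|s_0|-2\min_j|v^\circ_{\omega_j}|\le\mu(1-2^n\rho).$$
By (5), the exceptional set has mass at most $2^{2-n}$ under both averages. Chebyshev's inequality for $w-w^\circ$ then shows that $\{|w|\ge\mu\}$ has mass at most $C2^{-n}$ under both. Since $(|w|-\mu)_+\le|w-w^\circ|\,1\{|w|\ge\mu\}$, Hölder's inequality and the fourth-moment bound give
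$$\kappa\le C2^{-n},\qquad\varepsilon\le C\rho_1 .$$

**Comparison.** We insert these bounds into (9) and use $e=\tilde e+e^\circ$:
$$\Delta^2\le C4^{-n}D+C\min\{\rho_1,|e^\circ|\}^2\le C4^{-n}D+C\rho_1^{2-\beta}|e^\circ|^\beta .$$
The choice of $\beta$ makes $\rho_1^{2-\beta}=2^{-n/4}\rho^2$. For large $n$, the term in $D$ is absorbed in (16). Summing (16) up to the stopping time and using (18), we find
$$\mathbb EL\le C^{2n+3}\alpha+C'_T\,2^{-n/4}\rho^2$$
at that time, with $C'_T$ independent of $n$.

If we have stopped with $d>\rho$, then $L\ge c\rho^2$ by (12), for large $n$. Choosing first $n$ large and then $\alpha$ small makes the probability of stopping for either of the first two reasons less than $\delta/2$. We may also assume $\rho\le\delta/2$. The lemma follows from $\|w\|\le d+\|w^\circ\|$. ∎

### 4.2 Relaxation

From the time given by Lemma 4 we use the reference $w^\circ=0$. Then $d=\|w\|$ and the tildes can be dropped. Since $(|w|-\mu)_+\le w^2/\mu$, the fourth-moment bound and Chebyshev's inequality give
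$$\varepsilon,\ \kappa\le\sqrt\alpha+Cd^2.\tag{19}$$

Fix a small constant $d_0>0$. Whenever $d\le d_0$, (12) and (19) give $L\ge cd^2-C\alpha$ both before and after the move. The nonlinear terms in (16) can then be absorbed, which leaves
$$\mathsf E(L'-L)\le-c(\mathsf ED+m^2+L/\Omega)+C\alpha/\Omega.\tag{20}$$
There is thus a constant $C_1$ such that $\mathsf EL'\le(1-c/\Omega)L$ as long as $d\le d_0$ and $L>C_1\alpha$.

Take $\delta<d_0$, and stop when either of these two conditions fails. By optional stopping, the probability of stopping with $d>d_0$ is at most $C(\delta^2+\alpha)$. The probability of not stopping within $T_0\Omega/4$ moves is at most $C\alpha^{-1}e^{-cT_0}$, which vanishes with $\alpha$. An irregular pair occurs with probability $O(T_0/\Omega)$.

Each move takes at most two rounds. So, except with probability $C\delta+o(1)$ in our double limit, the market reaches a state with $L\le C_1\alpha$ and $d\le d_0$ before round $T_0\Omega$.

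### 4.3 Lifetime

We now run at most $T_1\Omega$ further moves, and stop if $L>\sqrt\alpha$. Before that, induction using (12) and (19) gives
$$d,\ d'\le C\alpha^{1/4}\le d_0,\qquad\varepsilon,\ \kappa,\ \kappa'\le C\sqrt\alpha .$$
We also abandon the trajectory at any pair with $m^2+a_{\hat b}^2>\alpha$. This only lowers $L'$, so (20) still holds. Summing it over the moves gives
$$\mathbb E\sum(D+m^2)\le C\alpha T_1.\tag{21}$$
The probability of abandoning the trajectory is at most
$$\frac K\Omega\,\mathbb E\sum\Big[\frac K\Omega+\frac{m^2+L/\Omega}{\alpha}\Big]\le\frac{CT_1}{\Omega\sqrt\alpha},$$
which vanishes as $N\to\infty$.

To bound the probability of stopping, we use an exponential drift argument in the manner of Hajek [12]. In a quiet round, $|\Delta|\le C\sqrt\alpha|e|$ and $m^2\le3(e^2+a_\omega^2+\xi_\omega^2)$. Hence (13) and (14) take the form
$$L'-L\le X-cD,$$
where $X=C(\xi_\omega^2+\alpha a_\omega^2)$ in a quiet round and $X=C\alpha$ in a pair. In particular $0\le X\le C\alpha$ and $\mathsf EX\le C\alpha/\Omega$.

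Let $F=\exp(\vartheta L/\alpha)$, with $\vartheta>0$ small. For $0\le x\le1$ and $y\ge0$,
$$e^{x-y}-1\le(e^x-1)-(1-e^{-y})\le2x-\tfrac12\min(y,1).$$
We apply this with $x=\vartheta X/\alpha$ and $y=c\vartheta D/\alpha$. The variable $y$ depends only on the first state of the move, which has $\Omega$ equally likely values. Therefore $\mathsf E\min(y,1)\ge\Omega^{-1}\min(\Omega\,\mathsf Ey,1)$. Together with (15), this gives
$$\mathsf E(F'/F)-1\le\frac1\Omega\Big[C\vartheta-\tfrac12\min\{c\vartheta(L/\alpha-C)_+,\,1\}\Big].$$

Fix $\vartheta$ so that $x\le1$ and $C\vartheta\le\frac12$. The bracket is non-positive once $L/\alpha$ exceeds a constant, and below that constant $F$ is bounded. Thus $\mathsf E(F'-F)\le C/\Omega$ in all cases. Initially $F\le e^{\vartheta C_1}$, so
$$\mathbb P\big(L\text{ exceeds }\sqrt\alpha\text{ within }T_1\Omega\text{ moves}\big)\le C(1+T_1)e^{-\vartheta/\sqrt\alpha}.$$

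We choose $c_*=\vartheta/2$. Since $\delta$ was arbitrary, with probability tending to one we have
$$\|u(t)-U_{B(t)}\|\le C\alpha^{1/4}\tag{22}$$
throughout $W$ and at its end. Lemma 2 supplies this bound in the middle of a pair.

### 4.4 Price/return fluctuations and correlations

It remains to deduce the four statements of the theorem.

For (i), note that $\langle(1+\chi_{\omega(t)})Z_{B(t)}\rangle_\star=\pi(t)$. The map $u\mapsto u_+$ is 1-Lipschitz, so both bounds follow from (22) and (4).

For (ii), equations (2) and (22) show that $\sum_\omega r_\omega^2\le C$ at both ends of $W$. The inner sums in $H_W$ are the increments of the $r_\omega$, so $H_W\le C(\Omega/|W|)^2\le CT_1^{-2}$. This telescoping is the usual reason why learning can be correct on average without converging; compare [13]. Here each state is underpriced once when it becomes marked, and overpriced by the same amount at its next occurrence.

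For (iii), the bound (21) and Markov's inequality show that the quiet rounds contribute at most $\sqrt\alpha\,T_1$ to $\sum_{t\in W}e(t)^2$, with probability tending to one. Each pair contributes $2+O(\alpha^{1/4})$. The number of pairs converges to a Poisson variable of mean $K(T_1-T_0)$, so its relative deviation is below $\alpha$ with probability tending to one. Multiplying by $\Omega/|W|$ and using (ii) gives (iii).

For (iv), note that $\sigma y_i$ is the part of $z$ that is odd in $\sigma$. For $|B|=K$, the odd part of $Z_B$ is the sum of $\prod_{b\in S}\chi_b$ over the subsets $S\subset B$ of odd size. By (5), these products are orthonormal up to errors that vanish as $N\to\infty$. By (i), $Q(t,t')$ therefore equals the number of odd subsets of $B(t)\cap B(t')$, up to $O(\alpha^{1/4})$. That number is $\lfloor2^{J-1}\rfloor$. This completes the proof of the theorem. ∎

A marked state survives $\tau\Omega$ rounds with limiting probability $e^{-\tau}$. At this time lag, $J$ is therefore asymptotically binomial with parameters $K$ and $e^{-\tau}$. The limiting correlation $\lfloor2^{J-1}\rfloor$ is random for every $\tau>0$, and its mean is
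$$\tfrac12\big[(1+e^{-\tau})^K-(1-e^{-\tau})^K\big].$$

## 5. Concluding remarks

We have shown that, at small $\alpha$ and from the initial conditions (3), fast-learning price takers produce a market that is efficient on average and crashes repeatedly. In the limit considered, the size of the events does not depend on the learning rate or on the variance of the returns. Their frequency, the volatility and the correlations depend on the learning rate only through $\lfloor\log_2\Gamma\rfloor$.

There is no conflict with [2], whose theory concerns the batch game and whose displayed simulations use $\Gamma=1$. At larger rates, however, the on-line game has features that a deterministic saddle point does not describe. The average investment leaves the mean return in a fraction $O(1/\Omega)$ of the rounds, and these events dominate the volatility. The occurrence of a single state changes the behaviour of a finite fraction of the agents, so $Q$ is not self-averaging.

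The result has several limitations. We have not estimated how small $\alpha$ must be, and we have not run simulations. We prove a lower bound on the lifetime of the cycle, and claim neither that it is permanent nor that it is the only long-lived state. For $\Gamma>4$ the unbiased start lies outside (3) and is not covered. The theorem also concerns the linearised rule (1). The linearisation in [1] assumes small mispricings, so the result does not transfer automatically to the original payoff. It would be interesting to know whether the cycle survives with that payoff, with an impact correction $\eta>0$, or with a smooth relation between propensities and investments.
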